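# The complexity of fixed-rank elliptic problems: NP-hardness and a mesh-independent multilevel method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian multilevel methods minimize discretized elliptic energies over matrices of fixed rank, and in experiments they return near-best approximations. We study to what extent this can be guaranteed. Suppose that the solution of the five-point Poisson equation on an $n\times n$ grid has a rank-$r$ approximation with relative energy error $\varepsilon$. We prove that it is NP-hard to find a rank-$r$ approximation with error $n^{1/200}\varepsilon$. For small $\theta>0$, the mesh-independent target $C\varepsilon^{1-\theta}$ remains NP-hard when rank $(1+\delta)r$ is allowed. In contrast, a rank-adaptive multilevel method reaches this target with rank $(1+4/\theta)r$, in $O(r\log^2(1/\varepsilon))$ iterations and at a cost nearly linear in $n$. The iteration bound holds for all uniformly elliptic convex energies and depends neither on the mesh nor on the singular values of the iterates.

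## 1 Introduction

Riemannian optimization computes low-rank solutions of elliptic problems by minimizing the energy on the manifold of fixed-rank matrices [25, 16, 23, 21]. Its model problem is the Lyapunov, or discrete Poisson, energy

$$f(X)=\tfrac12\langle X,AX+XA\rangle-\langle F,X\rangle,\qquad A=(n+1)^2\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}.\tag{1}$$

Let $X_*$ be the unconstrained minimizer and let $\|X\|^2=\langle X,AX+XA\rangle$. Then $f(X)-f(X_*)=\frac12\|X-X_*\|^2$, so minimizing (1) under a rank constraint is best approximation in the discrete $H^1$ norm. We call $\|X-X_*\|/\|X_*\|$ the *relative error* of $X$.

Porcelli, Riccietti and Sutti [21] proved that their multilevel method RMAR1 converges to stationary points. On the fixed-rank manifold, they verify their assumptions for iterates that stay away from rank deficiency. Their experiments show more: the number of cycles hardly depends on the mesh, and the rank-adaptive variant comes within 30% of the best Frobenius error at every rank. This raises the question whether any efficient method can be guaranteed to find a near-best low-rank approximation, uniformly in the mesh. We formulate it as follows.

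**Problem $\mathrm{LR}(\beta,\theta,C_0)$.** The input consists of $n$, $F$, $r$ and $\varepsilon\in(0,\frac12]$ such that some matrix of rank at most $r$ has relative error at most $\varepsilon$. Find a matrix of rank at most $\beta r$ with relative error at most $C_0\varepsilon^{1-\theta}$.

In the Frobenius norm, the truncated singular value decomposition (SVD) of $X_*$ would achieve $\beta=C_0=1$ and $\theta=0$. In the energy norm, the answer depends on $\beta$.

**Theorem 1.** *For the energy (1), the following statements hold.*

*(a) On the above inputs, it is NP-hard to find a matrix of rank at most $r$ with relative error at most $n^{1/200}\varepsilon$.*

*(b) For every $C_0\ge1$ there is $\delta>0$ such that $\mathrm{LR}(1+\delta,\theta,C_0)$ is NP-hard for all $0\le\theta\le1/100$.*

*(c) For every $\theta\in(0,1]$, $\mathrm{LR}(1+4/\theta,\theta,2200)$ can be solved in $O(n\log n\cdot k(q+k)^2)$ operations, where $k=O(r\log^2(1/\varepsilon))$ and $F$ is given by factors with $q$ columns.*

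Parts (a) and (b) concern rational inputs and outputs, and already hold for $q\le2r$. Part (c) counts exact arithmetic operations, with dense eigenvalue problems and SVDs at their usual cubic cost.

Weighted low-rank approximation is NP-hard for general weights [13], and so is low-rank completion [14, 8], even when only the diagonal is unknown [24]. In the sine basis, (1) has the fixed weights $\alpha_i+\alpha_j$, where $\alpha_i$ are the eigenvalues of $A$. This weight matrix has rank two, whereas weights of rank one reduce to an SVD. The approximation algorithm of [22] for weights of low rank takes time exponential in the target rank. To our knowledge, no hardness result has been published for (1).

On the positive side, greedy rank-one methods for elliptic problems are known to converge [17, 7], but their rates are not expressed in terms of best rank-$r$ errors. The greedy and local search bounds of Axiotis and Sviridenko [4] do compare with the best rank-$r$ matrix. They inflate the rank by at least the Frobenius condition number, which is of order $n^2$ for (1). The adaptive wavelet methods of Bachmayr and Dahmen [5] control the ranks of rescaled coefficient arrays, and undoing the scaling increases these ranks. The $H^1$ truncation bounds of Ali and Nouy [2] contain factors that depend on the regularity of the singular vectors.

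The contributions of this paper are the following.

- We show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time fixed-rank solver for (1) is quasi-optimal with a mesh-independent constant. In particular, the Eckart–Young theorem has no efficient counterpart in $H^1$.
- We show that the accuracy $C_0\varepsilon^{1-\theta}$ requires the rank to be inflated by a constant factor, and that a constant factor suffices.
- We give a globally convergent multilevel method that attains this accuracy for general convex elliptic energies, with no lower bound on the singular values of its iterates.

### 1.1 Outline of the paper

Section 2 fixes the notation and Section 3 describes the method. Section 4 analyzes it and proves Theorem 1(c). Section 5, which can be read independently, proves Theorem 1(a) and (b). Section 6 states what remains open.

## 2 Preliminaries on the energy norm

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_{\mathrm F}$ for the Frobenius inner product and norm. In Sections 2–4, $A,B\in\mathbb R^{n\times n}$ are arbitrary symmetric positive definite matrices, and

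$$\|X\|^2=\langle X,AX+XB\rangle=\|A^{1/2}X\|_{\mathrm F}^2+\|XB^{1/2}\|_{\mathrm F}^2 .$$

For $r\ge1$, set

$$e_r(X)=\min_{\operatorname{rank}Y\le r}\|X-Y\|,\qquad \tau_r(X)^2=\sum_{j>r}\Big(\sigma_j(A^{1/2}X)^2+\sigma_j(XB^{1/2})^2\Big).$$

Applying the Eckart–Young theorem to each term of the norm gives $\tau_r(X)\le e_r(X)$.

A *Ritz basis* of $X$ is an orthonormal basis $v_1,\dots,v_m$ of its row space such that $v_i^\top Bv_j=0$ for $i\ne j$. We put $b_i=v_i^\top Bv_i$. For arbitrary vectors $w_i$,

$$\Big\|\sum_i w_iv_i^\top\Big\|^2=\sum_i\|w_iv_i^\top\|^2=\sum_i w_i^\top(A+b_iI)w_i.\tag{2}$$

The matrices $\sum_iw_iv_i^\top$ form a subspace $\mathcal T_X$ of the tangent space to the fixed-rank manifold at $X$. A step in $\mathcal T_X$ does not increase the rank, so it needs no retraction.

## 3 The rank-adaptive multilevel method

Let $f$ be a smooth function on $\mathbb R^{n\times n}$. At the iterate $X_k$, with $G=-\nabla f(X_k)$, the method chooses between two directions.

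### 3.1 Step definition

**Tangent direction.** With a Ritz basis of $X_k$, set

$$D^{\mathrm t}=\sum_i(A+b_iI)^{-1}Gv_iv_i^\top .$$

By (2), this matrix represents $G$ on $\mathcal T_{X_k}$ in the energy inner product.

**Multilevel rank-one direction.** Choose shifts $t_\ell=4^\ell t_0>0$, for $0\le\ell\le\ell_{\mathrm f}$, such that $[t_0,t_{\ell_{\mathrm f}}]$ contains the spectra of $A$ and $B$. For (1), this gives one shift per grid level. Maximize

$$\frac{\sqrt{t_\ell}\;u^\top Gv}{\big(u^\top(A+t_\ell I)u\big)^{1/2}\big(v^\top(B+t_\ell I)v\big)^{1/2}}\tag{3}$$

over $\ell$ and $u,v\neq0$. This requires one leading singular pair per level. For a maximizer, set

$$D^{\mathrm m}=\frac{u^\top Gv}{\|uv^\top\|^2}\,uv^\top .$$

Let $D_k$ be whichever of $D^{\mathrm t}$ and $D^{\mathrm m}$ has the larger energy norm, and put $\gamma_k=\|D_k\|$. In both cases, $\langle G,D_k\rangle=\gamma_k^2$.

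**Proposition 2 (Slopes).** *For $Z\in\mathcal T_{X_k}$, we have $|\langle G,Z\rangle|\le\gamma_k\|Z\|$. For every $Z$ of rank at most $m$, we have $|\langle G,Z\rangle|\le\frac32\sqrt m\,\gamma_k\|Z\|$.*

*Proof.* The first claim follows from the definition of $D^{\mathrm t}$.

For unit vectors $u,v$, put $a=u^\top Au$ and $b=v^\top Bv$. Then $\|uv^\top\|^2=a+b$, and

$$\frac{(a+t)(b+t)}t=a+b+t+\frac{ab}t .$$

The right-hand side is always at least $a+b$, so the maximum of (3) is at most $\|D^{\mathrm m}\|$. It is at most $\frac94(a+b)$ for a shift $t_\ell$ within a factor two of $\sqrt{ab}$, and such a shift exists. This proves the second claim for $m=1$.

In general, expand $Z=\sum_iZv_iv_i^\top$ in a Ritz basis of $Z$, and use (2) and the Cauchy–Schwarz inequality. ∎

### 3.2 Step acceptance

The step length is set by adaptive regularization.

> **Algorithm 1.** Choose $X_0$ and $\lambda=\lambda_0>0$. For $k=0,1,\dots$:
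> 1. Compute $D_k$ and $\gamma_k$.
> 2. While $f(X_k)-f(X_k+D_k/\lambda)<\gamma_k^2/(2\lambda)$, double $\lambda$.
> 3. Set $X_{k+1}=X_k+D_k/\lambda$.

Each iteration increases the rank by at most one. The convergence analysis is unchanged if step 3 is followed by operations that increase neither $f$ nor the rank, such as RMAR1 cycles.

The levels in (3) cannot be omitted. The rank-one correction of [12, 21] uses the leading singular pair of the unpreconditioned normal gradient. Let $\phi_j$ be the orthonormal eigenvectors of $A$ in (1), ordered by increasing eigenvalue, and take

$$F=\phi_1\phi_1^\top+\sum_{j>n/2}c_j\phi_j\phi_j^\top$$

with distinct $c_j\in(1,2]$. Starting from zero and using exact line search, that correction inserts all the high frequencies first, and each resulting point is stationary on its fixed-rank manifold. After $\lfloor n/2\rfloor$ corrections, the error still exceeds $1/5$, although $e_1(X_*)=O(n^{-1/2})$.

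## 4 Theoretical analysis of the method

**Assumption 1.** The function $f$ is $C^2$, and there are $0<\mu\le L$ such that

$$\mu\|Z\|^2\le \mathrm D^2f(X)[Z,Z]\le L\|Z\|^2\qquad\text{for all }X,Z.$$

Moreover, $\lambda_0\le2L$.

We write $\kappa=L/\mu$ and denote the unconstrained minimizer by $X_*$. For (1), $\kappa=1$. For uniformly elliptic convex energies, which may be nonlinear or nonseparable, $\kappa$ is bounded independently of the mesh.

### 4.1 Stable low-rank operators

Orthogonal projectors onto singular vectors need not be uniformly bounded in the energy norm. We construct a bounded substitute of moderately larger rank. The first part of the proof uses determinant counting, as in [1]. The second is a finite-dimensional instance of Arveson's interpolation theorem for nests [3], which we prove directly. A related result for trace-class operators on pairs of Hilbert spaces is due to Ovchinnikov [20].

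**Lemma 3.** *Let $D\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $H\in\mathbb R^{n\times n}$, $\rho>0$ and $K\ge2$. There is a matrix $\Pi$ such that*

$$\|\Pi\|_2\le K,\qquad\|D\Pi D^{-1}\|_2\le K,\qquad\|H-\Pi H\|_2\le K\rho,$$

$$\operatorname{rank}\Pi\le\frac{\log\det(I+\rho^{-2}H^\top H)}{2\log K}.$$

*Proof.* After an orthogonal change of basis, $D=\operatorname{diag}(d_i)$ with $d_1\ge\dots\ge d_n$. Let $h_i$ be the $i$th row of $H$. Let $H_i$ be $H$ with all rows after the $i$th replaced by zero.

*Step 1: selecting a subspace.* Start with the orthogonal projector $R=0$, and write $\Phi=\rho^2I+H^\top RH$. In stage $i=1,\dots,n$, as long as some vector $c$ satisfies

$$|H_ic|^2>K^2c^\top\Phi c,$$

replace $R$ by $R+yy^\top$, where $y$ is the normalization of $(I-R)H_ic$.

During stage $i$, the range of $R$ is supported on the first $i$ coordinates. Thus $RH=RH_i$, and

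$$(y^\top Hc)^2=|H_ic|^2-|RHc|^2>(K^2-1)\,c^\top\Phi c .$$

Each update therefore multiplies $\det\Phi$ by $1+y^\top H\Phi^{-1}H^\top y>K^2$. Since $\Phi\preceq\rho^2I+H^\top H$, the final rank of $R$ obeys the bound claimed for $\Pi$.

Let $R_i$ be the projector at the end of stage $i$, and put

$$\widehat R_i=\begin{pmatrix}I&0\\0&R_i\end{pmatrix},\qquad W=\begin{pmatrix}\rho I\\H\end{pmatrix}.$$

These projectors are nested, and $|H_ic|\le K|\widehat R_iWc|$ for all $c$.

*Step 2: constructing a triangular operator.* We construct rows $\psi_i$ with $\psi_i=\psi_i\widehat R_i$ and $\psi_iW=h_i$, such that the matrix $\Psi_i$ with rows $\psi_1,\dots,\psi_i$ has norm at most $K$.

Given $\Psi_{i-1}$, which is empty for $i=1$, let $\Theta=(K^2I-\Psi_{i-1}^\top\Psi_{i-1})^{1/2}$. Since $\Psi_{i-1}=\Psi_{i-1}\widehat R_i$, the matrix $\Theta$ commutes with $\widehat R_i$, and

$$|\Theta\widehat R_iWc|^2=K^2|\widehat R_iWc|^2-|H_{i-1}c|^2\ge(h_ic)^2\qquad\text{for all }c.$$

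Hence $h_i=u^\top\Theta\widehat R_iW$ for some $|u|\le1$. The row $\psi_i=u^\top\Theta\widehat R_i=(\widehat R_iu)^\top\Theta$ satisfies $\psi_i^\top\psi_i\preceq\Theta^2$. Thus $\|\Psi_i\|_2\le K$, which completes the induction.

Write $\Psi_n=(\Pi_0\;\;\Pi)$. Then $H=\rho\Pi_0+\Pi H$, and both blocks have norm at most $K$. The $i$th row of $\Pi$ lies in the range of $R_i$. Therefore $\Pi$ is lower triangular and $\operatorname{rank}\Pi\le\operatorname{rank}R_n$.

Finally, $D\Pi D^{-1}$ is the entrywise product of $\Pi$ with the matrix $\big(\min(d_i^2,d_j^2)/(d_id_j)\big)_{ij}$. This matrix is positive semidefinite with unit diagonal. By Schur's inequality [15, §5.5], entrywise multiplication by it does not increase the spectral norm. ∎

**Proposition 4 (Stable low-rank operator).** *Let $K\ge2$, and let $\eta>0$ satisfy $\eta\ge\tau_r(X)$. There is a matrix $O$ such that*

$$\operatorname{rank}(I-O)\le\frac{r\log(1+\|X\|^2/\eta^2)}{\log K},\qquad\|OX\|\le8K^2\eta,$$

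*and $\|OZ\|\le(K+1)^2\|Z\|$ for all $Z$.*

*Proof.* Write $\widetilde T=A^{1/2}TA^{-1/2}$, let $[\cdot]_r$ denote the rank-$r$ truncated SVD, and put $\rho=\eta/\sqrt r$. We apply Lemma 3 twice.

1. With $D=A^{1/2}$ and $H=[XB^{1/2}]_r$, call the result $\Pi_1$ and set $O_1=I-\Pi_1$.
2. With $D=A^{-1/2}$ and $H=(K+1)^{-1}\widetilde O_1[A^{1/2}X]_r$, call the result $\widetilde\Pi_2$ and set $O_2=I-A^{-1/2}\widetilde\Pi_2A^{1/2}$.

The four matrices $O_1,\widetilde O_1,O_2,\widetilde O_2$ have spectral norm at most $K+1$. So $O=O_2O_1$ satisfies the last claim.

In both applications, $\operatorname{rank}H\le r$ and $\|H\|_{\mathrm F}\le\|X\|$. Concavity of the logarithm gives

$$\log\det(I+\rho^{-2}H^\top H)\le r\log(1+\|X\|^2/\eta^2).$$

The rank bound follows from $I-O=(I-O_1)+(I-O_2)O_1$.

In both applications, we also have $\|H-\Pi H\|_{\mathrm F}\le K\rho\sqrt r=K\eta$, and the discarded SVD tail has Frobenius norm at most $\eta$. Therefore

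$$\|O_1XB^{1/2}\|_{\mathrm F}\le2(K+1)\eta,\qquad\|\widetilde O_2\widetilde O_1A^{1/2}X\|_{\mathrm F}\le2(K+1)^2\eta .$$

It follows that $\|OX\|\le2\sqrt2(K+1)^2\eta\le8K^2\eta$. ∎

**Corollary 5 (Compression in the energy norm).** *For every $X$, $r$ and $\theta\in(0,1]$, the above construction gives a matrix $Y$ with*

$$\operatorname{rank}Y\le(1+4/\theta)\,r,\qquad\|X-Y\|\le32\,e_r(X)^{1-\theta}\|X\|^\theta .$$

*Proof.* If $\tau_r(X)=0$, take $Y=X$. Otherwise, put $\eta=\tau_r(X)$, $N=\|X\|/\eta\ge1$ and $K=\max\{2,N^{\theta/2}\}$, and take $Y=(I-O)X$. The claims follow from $\log(1+N^2)\le\log2+2\log N$ and $K^2\le4N^\theta$. ∎

### 4.2 Global convergence

**Theorem 6 (Global convergence).** *Let Assumption 1 hold, and let $X_0$ be arbitrary. Suppose that $e_r(X_*)\le\eta\le\|X_*\|$ with $\eta>0$, and put $m=r\log_2(1+\|X_*\|^2/\eta^2)$. Then*

$$\|X_k-X_*\|\le64\kappa^{3/2}\eta\qquad\text{for all }k\ge10^4\kappa^2m\log\big(1+\|X_0-X_*\|/\eta\big).$$

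*Proof.* The test in step 2 is passed whenever $\lambda\ge L$. Thus $\lambda\le2L$ throughout, and $\Delta_k=f(X_k)-f(X_*)$ satisfies

$$\Delta_{k+1}\le\Delta_k-\frac{\gamma_k^2}{4L}.\tag{4}$$

Put $E=X_*-X_k$ and $G=-\nabla f(X_k)$. Assumption 1 gives

$$\tfrac\mu2\|E\|^2\le\Delta_k\le\tfrac L2\|E\|^2,\qquad\langle G,E\rangle\ge\mu\|E\|^2,\qquad|\langle G,Z\rangle|\le L\|E\|\|Z\|.$$

Apply Proposition 4 to $X_*$ with $K=2$, and decompose

$$E=(I-O)E+OX_*-OX_k .$$

The first term has rank at most $m$ and norm at most $10\|E\|$. The second has norm at most $32\eta$. The third lies in $\mathcal T_{X_k}$, and $\|OX_k\|\le32\eta+9\|E\|$. Proposition 2 yields

$$\mu\|E\|^2\le15\sqrt m\,\gamma_k\|E\|+32L\eta\|E\|+\gamma_k(32\eta+9\|E\|).$$

Suppose that $\|E\|\ge64\kappa\eta$. Then the middle term is at most $\frac\mu2\|E\|^2$. Since $m\ge1$, we obtain $\gamma_k\ge\mu\|E\|/(50\sqrt m)$. By (4),

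$$\Delta_{k+1}\le\Big(1-\frac1{5000\,\kappa^2m}\Big)\Delta_k .$$

While this case persists, $\Delta_k\ge\frac\mu2(64\kappa\eta)^2$, whereas $\Delta_0\le\frac L2\|X_0-X_*\|^2$. Hence an iterate with error below $64\kappa\eta$ occurs within the stated number of steps. Since $\Delta_k$ is nonincreasing, all later errors are at most $64\kappa^{3/2}\eta$. ∎

Algorithm 1 uses neither $r$ nor $\eta$, so a single run satisfies these bounds for all admissible pairs.

### 4.3 Worst-case complexity

**Theorem 7 (Worst-case complexity).** *Let Assumption 1 hold, and suppose that $e_r(X_*)\le\varepsilon\|X_*\|$ with $0<\varepsilon\le\frac12$ and $X_*\ne0$. Run Algorithm 1 from $X_0=0$ for*

$$k=\big\lceil10^4\kappa^2r\log_2(1+\varepsilon^{-2})\log(1+\varepsilon^{-1})\big\rceil$$

*iterations, and apply Corollary 5 to $X_k$. The result $Y$ satisfies*

$$\operatorname{rank}Y\le(1+4/\theta)\,r,\qquad\|Y-X_*\|\le2200\,\kappa^{3/2}\varepsilon^{1-\theta}\|X_*\|.$$

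*Proof.* Put $c=64\kappa^{3/2}$. Theorem 6 gives $\|X_k-X_*\|\le c\varepsilon\|X_*\|$. Hence $e_r(X_k)\le(1+c)\varepsilon\|X_*\|$ and $\|X_k\|\le(1+c)\|X_*\|$. By Corollary 5,

$$\|Y-X_*\|\le(33c+32)\,\varepsilon^{1-\theta}\|X_*\|. \qquad∎$$

*Proof of Theorem 1(c).* It remains to count operations. For (1), the iterates have rank at most $k$ and the gradients have rank at most $q+2k$. The tangent direction needs a Ritz basis and at most $k$ tridiagonal solves. On each of the $O(\log n)$ levels, (3) is maximized using bidiagonal Cholesky factors and the SVD of a factored matrix. One iteration therefore costs $O(n\log n\,(q+k)^2)$.

For the compression, write $X_k=U\widehat XV^\top$, where $U$ and $V$ have $k'\le\min\{k,n\}$ orthonormal columns. Apply Corollary 5 to $\widehat X$ with the matrices $U^\top AU$ and $V^\top BV$. The map $\widehat Z\mapsto U\widehat ZV^\top$ preserves the rank, the energy norm and $\tau_r$, which are the only quantities used in the proof of that corollary. Lemma 3 then needs $O(k')$ dense factorizations of order $k'$. The compression thus costs $O(nk'^2+k'^4)=O(nk^3)$. ∎

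Two choices of $\theta$ are of particular interest. If the best errors decay like $\exp(-ar^b)$, then $\theta=\frac12$ gives error $O(\exp(-ar^b/2))$ at rank $9r$, uniformly in the mesh. The choice $\theta=1/\log_2(1/\varepsilon)$ gives error $O(\varepsilon)$ at rank $O(r\log(1/\varepsilon))$.

## 5 Hardness of the fixed-rank problem

After rescaling the sine coefficients, the energy norm penalizes entries within one frequency level lightly and entries between different levels heavily. Best approximation then resembles a completion problem with one unknown block per level. If consecutive levels are separated by a polynomial factor, a grid of polynomial size holds only a bounded number of them. We therefore encode satisfiability with eleven unknown blocks.

Throughout this section, $C$ denotes absolute constants.

### 5.1 Background material

We use two published results.

**Gap satisfiability** [11, §2.1]. There is $\epsilon_0>0$ with the following property. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses. We call the latter *far from satisfiable*.

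**Property (T) of $\mathrm{SL}_3(\mathbb Z)$** [6, Ch. 1]. Let $\varrho$ be an orthogonal representation of $\mathrm{SL}_3(\mathbb Z)$, and let $\bar x$ be the orthogonal projection of a vector $x$ onto the invariant vectors. Then

$$|x-\bar x|^2\le C\sum_g|\varrho(g)x-x|^2,$$

where $g$ ranges over the six generators $I+e_ie_j^\top$, $i\ne j$.

We also use the following identity for orthogonal projectors $P,P'$, obtained by expanding both norms:

$$\|P-P'\|_{\mathrm F}^2=\operatorname{rank}P-\operatorname{rank}P'+2\|(I-P)P'\|_{\mathrm F}^2 .\tag{5}$$

In particular, $|\operatorname{rank}P-\operatorname{rank}P'|\le\|P-P'\|_{\mathrm F}^2$.

### 5.2 Almost invariant subspaces

Fix a formula as above. Its *nodes* are its variables and its clauses, and $\nu$ is their number. At least $\nu/2$ nodes are clauses. The *options* of a variable are its two literals. The options of a clause are its three occurrences of literals. Let $\Omega$ be the set of all options, so that $2\nu\le|\Omega|\le3\nu$.

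Fix an integer $\Gamma\ge1$ and put $\delta=\delta_0/\Gamma^2$. The rational absolute constant $\delta_0\le\frac14$ is chosen in Proposition 9, and until then the constants $C$ do not depend on it. Let $p$ be the least prime with

$$d:=p^2+p+1\ge\max\{2|\Omega|,1/\delta\}.$$

By Bertrand's postulate, $d$ is within a constant factor of this maximum. Set $s=\nu d$ and $\mathcal H=\mathbb R^\Omega\otimes\mathbb R^d$, so that $2s\le\dim\mathcal H\le3s$.

For $\Sigma\subseteq\Omega$, let $P_\Sigma$ be the orthogonal projector onto $\mathbb R^\Sigma\otimes\mathbb R^d$. Define $Q:\mathcal H\to\mathbb R^s$ by

$$Q(e_\omega\otimes y)=e_{\operatorname{node}(\omega)}\otimes y .$$

We use nine operators on $\mathcal H$.

- $T_1$ is the identity.
- $T_2,\dots,T_7$ act on the factor $\mathbb R^d$. They are the permutations induced by the six generators of $\mathrm{SL}_3(\mathbb Z)$ on the $d$ points of the projective plane over $\mathbb F_p$.
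- $T_8$ is diagonal, with entry $\chi_\omega(a)$ at $(\omega,a)$. The words $\chi_\omega\in\{0,1\}^d$ differ pairwise in at least $d/4$ positions. To obtain them, pad a Hadamard code of length in $(d/2,d]$ with zeros.
- $T_9$ maps $e_\omega\otimes y$ to $e_{\omega'}\otimes y$ if $\omega$ is an occurrence of the literal $\omega'$, and to zero if $\omega$ is a literal.

These operators and $Q$ have entries in $\{0,1\}$ and spectral norm at most $\sqrt5$. The use of property (T) on projectors in the next lemma follows Lubotzky and Zelmanov [18].

**Lemma 8.** *For every orthogonal projector $P$ on $\mathcal H$, there is $\Sigma\subseteq\Omega$ with $\|P-P_\Sigma\|_{\mathrm F}\le C\zeta$, where*

$$\zeta^2=|\Omega|+\sum_{i=2}^8\|(I-P)T_iP\|_{\mathrm F}^2 .$$

*Proof.* For $2\le i\le8$, the matrix $T_i$ is normal, so $\|T_iP\|_{\mathrm F}=\|PT_i\|_{\mathrm F}$. Hence

$$\|T_iP-PT_i\|_{\mathrm F}^2=2\|(I-P)T_iP\|_{\mathrm F}^2 .$$

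Let $\bar P$ be the average of the conjugates of $P$ under the finite group generated by $T_2,\dots,T_7$. Property (T) gives $\|P-\bar P\|_{\mathrm F}\le C\zeta$.

The action on the projective plane is doubly transitive. Therefore

$$\bar P=P'\otimes(I-J)+P''\otimes J,$$

where $J$ is the projector onto the constant vectors and $0\preceq P',P''\preceq I$. It follows that $\|\bar P-P'\otimes I\|_{\mathrm F}^2\le|\Omega|$, and so $\|P-P'\otimes I\|_{\mathrm F}\le C\zeta$. Consequently,

$$\frac d4\sum_{\omega\ne\omega'}(P'_{\omega\omega'})^2\le\|T_8(P'\otimes I)-(P'\otimes I)T_8\|_{\mathrm F}^2\le C\zeta^2 .$$

Thus $P$ is within $C\zeta$ of $\operatorname{diag}(P'_{\omega\omega})\otimes I$. The eigenvalues of $P$ lie in $\{0,1\}$. By the Hoffman–Wielandt inequality, rounding each $P'_{\omega\omega}$ to the nearer of these values changes the diagonal matrix by at most $C\zeta$. The rounded matrix has the form $P_\Sigma$. ∎

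### 5.3 A matrix with eleven unknown blocks

We express invariance through the dimensions of projections, as in the classical encoding of linear operators by systems of subspaces [9, 10]. For $\xi=(x,y)\in\mathcal H^2$, define

$$\pi_1\xi=x,\qquad\pi_2\xi=y,\qquad\pi_{2+i}\,\xi=x+T_iy\quad(1\le i\le9).$$

Given matrices $Z_1,\dots,Z_{11}:\mathbb R^s\to\mathcal H$, let $M(Z)$ be the matrix of the map

$$(\xi,z_1,\dots,z_{11})\longmapsto\Big((Q\pi_j\xi-z_j)_{j=1}^{11},\;(\pi_j\xi-Z_jz_j)_{j=1}^{11}\Big).\tag{6}$$

It has at most $44s$ rows and at most $17s$ columns. Let $r$ be the number of columns minus $2s$, so that $13s\le r\le15s$. Finally, put

$$\Lambda=\Gamma/\sqrt\delta,\qquad S=\lceil\Lambda^2/\sqrt\delta\,\rceil .$$

**Proposition 9.** *For a sufficiently small absolute constant $\delta_0$, the following statements hold.*

*(i) If the formula is satisfiable, there are $Z_j$ with $\sum_j\|Z_j\|_{\mathrm F}^2=11s$ and $\operatorname{rank}M(Z)\le r$.*

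*(ii) If the formula is far from satisfiable and $\operatorname{rank}(M(Z)+E)\le r+\delta s$, then*

$$\sum_j\|Z_j\|_{\mathrm F}^2+S^2\|E\|_{\mathrm F}^2>\Gamma^2s .$$

*Proof.* For (i), let $\Sigma$ consist of the true literals of a satisfying assignment and one true occurrence in each clause. Each node $v$ has exactly one option $\omega(v)\in\Sigma$. The space $\mathcal W=\operatorname{range}P_\Sigma$ has dimension $s$ and is invariant under every $T_i$.

Set $Z_j(e_v\otimes y)=e_{\omega(v)}\otimes y$ for all $j$. Then $Z_jQ$ is the identity on $\mathcal W$. Hence (6) vanishes whenever $\xi\in\mathcal W^2$ and $z_j=Q\pi_j\xi$, and the kernel has dimension at least $2s$.

For (ii), suppose that the rank condition holds and that the displayed sum is at most $\Gamma^2s$. We construct an assignment that violates few clauses. For matrices $U,V$, write $U\approx V$ if $\|U-V\|_{\mathrm F}^2\le C\delta s$.

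*Step 1: an approximate kernel.* The matrices $Z_j$ and $SE$ have altogether at most $\delta s$ singular values above $\Lambda$. Remove the corresponding SVD terms, keeping the same notation. Then

$$\|Z_j\|_2\le\Lambda,\qquad\|Z_j\|_{\mathrm F}\le\Gamma\sqrt s,\qquad\|E\|_2\le\sqrt\delta/\Lambda\le\tfrac12,$$

and the kernel of $M(Z)+E$ has dimension at least $2s-2\delta s$.

Let $w=(\xi,z)$ belong to this kernel, so that $|M(Z)w|\le\|E\|_2|w|$. The first group of rows in (6) gives $|z|\le C|\xi|+\frac12|w|$, and therefore $|w|\le C|\xi|$. In particular, $w\mapsto\xi$ is injective on the kernel. Combining the two groups of rows gives

$$|(I-Z_jQ)\pi_j\xi|\le(1+\Lambda)\|E\|_2|w|\le C\sqrt\delta\,|\xi| .$$

Let $P_0$ be the orthogonal projector onto the space of these vectors $\xi$. Since $\dim\mathcal H^2\le6s$, we have

$$\operatorname{rank}P_0\ge2s-2\delta s,\qquad(I-Z_jQ)\pi_jP_0\approx0.\tag{7}$$

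*Step 2: an almost invariant subspace.* Let $P_j$ be the orthogonal projector onto the range of $Z_j$. Its rank is at most $s$, and (7) implies

$$(I-P_j)\pi_jP_0\approx0.\tag{8}$$

The cases $j=1,2$ of (8), together with (5), give $P_0\approx P_1\oplus P_2$. In particular, both $P_1$ and $P_2$ have rank at least $s-C\delta s$.

Substituting $P_1\oplus P_2$ for $P_0$ in (8) gives

$$(I-P_{2+i})P_1\approx0,\qquad(I-P_{2+i})T_iP_2\approx0\qquad(1\le i\le9).$$

By (5), the first relation implies $P_{2+i}\approx P_1$. Since $T_1=I$, the second implies $P_3\approx P_2$. Hence $(I-P_1)T_iP_1\approx0$ for every $i$.

As $|\Omega|\le3s/d\le3\delta s$, Lemma 8 provides $\Sigma$ with $P_1\approx P_\Sigma$. Comparing ranks gives

$$|\Sigma|\ge\nu-C\delta\nu.\tag{9}$$

Moreover, $(I-P_\Sigma)T_9P_\Sigma\approx0$. This means that at most $C\delta\nu$ occurrences in $\Sigma$ have their literal outside $\Sigma$.

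*Step 3: few nodes have several options.* Let $n_v$ be the number of options of the node $v$ in $\Sigma$, and put $b=\sum_v\max\{n_v-1,0\}$. The orthogonal projector $R$ onto $\operatorname{range}P_\Sigma\cap\ker Q$ has rank $bd\le3s$.

Set $H=\pi_1P_0\pi_1^\top$. Then $H\approx P_\Sigma$, and $(I-Z_1Q)H\approx0$ by (7). Since $P_\Sigma R=R$ and $QR=0$,

$$R=(P_\Sigma-H)R+(I-Z_1Q)HR+Z_1Q(H-P_\Sigma)R .$$

Taking traces and applying the Cauchy–Schwarz inequality gives

$$bd\le C\sqrt{\delta s}\,\big(\|R\|_{\mathrm F}+\|Z_1\|_{\mathrm F}\big)\le C\Gamma\sqrt\delta\,s .$$

Thus $b\le C\sqrt{\delta_0}\,\nu$. By (9), the number of nodes with no option in $\Sigma$ is $\nu-|\Sigma|+b\le C\sqrt{\delta_0}\,\nu$.

*Step 4: the assignment.* Set a variable to true exactly when its positive literal lies in $\Sigma$. A clause can be violated only in one of three cases:

- it has no option in $\Sigma$;
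- one of its options lies in $\Sigma$ but the corresponding literal does not;
- it contains a variable with both literals in $\Sigma$.

The third case concerns at most $5b$ clauses. In total, at most $C\sqrt{\delta_0}\,\nu$ clauses are violated. For small $\delta_0$, this is less than $\epsilon_0\nu/2$, a contradiction. ∎

### 5.4 Embedding into the Poisson problem

*Proof of Theorem 1(a) and (b).* The constant $\delta_0$ is now fixed, so $S\le C\Gamma^5$. Assign levels to the rows and columns of (6) as follows.

| Rows or columns | Level |
|---|---|
| all rows $Q\pi_j\xi-z_j$ | $0$ |
| rows $\pi_j\xi-Z_jz_j$ and columns $z_j$ | $j$ |
| columns $\xi$ | $12$ |

The entries whose row and column have the same level are exactly those of the unknown blocks.

Put $J_\ell=44sS^{2\ell}$ and $n=2J_{12}$. The matrix $A$ in (1) has orthonormal sine eigenvectors $\phi_i$, with eigenvalues

$$\alpha_i=4(n+1)^2\sin^2\frac{\pi i}{2(n+1)}\in[4i^2,\pi^2i^2].$$

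Assign distinct indices $i(a)\in[J_{\ell(a)},2J_{\ell(a)})$ to the rows $a$ of (6), where $\ell(a)$ is the level of $a$. Assign indices $j(b)$ to the columns $b$ in the same way. For a matrix $N$ of the same size as $M(0)$, define

$$\mathcal E(N)=\sum_{a,b}\frac{N_{ab}}{\sqrt{J_{\ell(a)}J_{\ell(b)}}}\,\phi_{i(a)}\phi_{j(b)}^\top .$$

This map preserves rank, and $\|\mathcal E(N)\|^2=\sum_{a,b}w_{ab}N_{ab}^2$, where

$$w_{ab}=\frac{\alpha_{i(a)}+\alpha_{j(b)}}{J_{\ell(a)}J_{\ell(b)}},\qquad4\le\frac{w_{ab}}{S^{2|\ell(a)-\ell(b)|}}\le80.\tag{10}$$

Take $X_*=\mathcal E(M(0))$ and $F=AX_*+X_*A$. We have $\|M(0)\|_{\mathrm F}^2\le Cs$, and $M(0)$ contains a block $-I_s$ between levels $0$ and $11$. Hence

$$2S^{11}\sqrt s\le\|X_*\|\le C\Gamma^{60}\sqrt s.\tag{11}$$

If the formula is satisfiable, Proposition 9(i) and (10) give $e_r(X_*)^2\le880s$.

Suppose instead that it is far from satisfiable, and let $\operatorname{rank}Y\le r+\delta s$. The matrix with entries

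$$\sqrt{J_{\ell(a)}J_{\ell(b)}}\;\phi_{i(a)}^\top Y\phi_{j(b)}$$

also has rank at most $r+\delta s$. Write it as $M(Z)+E$, with $E$ vanishing on the unknown blocks. The matrices $\phi_i\phi_j^\top$ are orthogonal in the energy inner product. Thus (10) and Proposition 9(ii) give

$$\|Y-X_*\|^2\ge4\Big(\sum_j\|Z_j\|_{\mathrm F}^2+S^2\|E\|_{\mathrm F}^2\Big)>4\Gamma^2s .$$

The source $F$ has explicit factors with at most $17s\le2r$ columns. Round them to rational matrices so that $F$ changes by at most $1$ in the Frobenius norm. Then $X_*$ changes by at most $1$ in the energy norm. For the rounded instance, we have the following gap.

- If the formula is satisfiable, then $e_r(X_*)\le31\sqrt s$.
- If it is far from satisfiable, then $\|Y-X_*\|>\Gamma\sqrt s$ whenever $\operatorname{rank}Y\le(1+\delta/15)r$.

Choose a rational $\varepsilon$ with $31\sqrt s\le\varepsilon\|X_*\|\le62\sqrt s$. By (11), $2\le1/\varepsilon\le C\Gamma^{60}$.

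The construction takes time polynomial in $\nu$ and $\Gamma$. The rank and the squared error of a rational output can be computed exactly in polynomial time. It therefore suffices to show that, for satisfiable formulas, the accuracy demanded in the theorem implies $\|Y-X_*\|\le\Gamma\sqrt s$.

For (a), take $\Gamma=\nu$. Then $s\le C\nu^3$ and $n\le C\nu^{123}$. The demanded error is at most $62\,n^{1/200}\sqrt s$, which is below $\Gamma\sqrt s$ for large $\nu$.

For (b), the demanded error is at most

$$62\,C_0\,\varepsilon^{-\theta}\sqrt s\le CC_0\Gamma^{3/5}\sqrt s .$$

This is below $\Gamma\sqrt s$ for a sufficiently large constant $\Gamma$ depending only on $C_0$. The statement follows with the rank factor $1+\delta_0/(15\Gamma^2)$. ∎

The construction works on every grid with $n\ge2J_{12}$. Hence (b) persists when $r$ is restricted to be at most any fixed positive power of $n$.

## 6 Conclusion and outlook

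The discrete Poisson equation is easy to solve, but its best rank-$r$ approximation in the energy norm is NP-hard to approximate within a fixed power of the grid size. For small $\theta>0$, the mesh-independent accuracy $C_0\varepsilon^{1-\theta}$ is NP-hard at rank $(1+\delta)r$ and is attained at nearly linear cost at rank $(1+4/\theta)r$. The lower bounds concern worst-case sources, so they do not conflict with the behavior observed in [21] for a smooth source.

Three questions remain open. We have not determined the smallest tractable rank factor for a given $\theta$. We do not know whether $\theta=0$ can be reached with some constant rank factor: Theorem 7 needs the factor $O(\log(1/\varepsilon))$, and Theorem 1(b) excludes only factors close to one. Finally, Assumption 1 excludes energies that are not globally convex, including the two nonlinear test problems of [21].

## References

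[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, Improved algorithms for linear stochastic bandits, NeurIPS, 2011.

[2] M. Ali and A. Nouy, Singular value decomposition in Sobolev spaces, Parts I and II, arXiv:1809.11001 and arXiv:1912.11293.

[3] W. Arveson, Interpolation problems in nest algebras, J. Funct. Anal. 20 (1975).

[4] K. Axiotis and M. Sviridenko, Local search algorithms for rank-constrained convex optimization, ICLR, 2021, arXiv:2101.06262.

[5] M. Bachmayr and W. Dahmen, Adaptive low-rank methods: problems on Sobolev spaces, SIAM J. Numer. Anal. 54 (2016).

[6] B. Bekka, P. de la Harpe and A. Valette, *Kazhdan's Property (T)*, Cambridge University Press, 2008.

[7] E. Cancès, V. Ehrlacher and T. Lelièvre, Convergence of a greedy algorithm for high-dimensional convex nonlinear problems, arXiv:1004.0095.

[8] D. Chawin and I. Haviv, New hardness results for low-rank matrix completion, arXiv:2506.18440.

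[9] S. Brenner, Endomorphism algebras of vector spaces with distinguished sets of subspaces, J. Algebra 6 (1967).

[10] I. M. Gelfand and V. A. Ponomarev, Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space, Colloq. Math. Soc. János Bolyai 5 (1972).

[11] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998).

[12] B. Gao and P.-A. Absil, A Riemannian rank-adaptive method for low-rank matrix completion, Comput. Optim. Appl. 81 (2022).

[13] N. Gillis and F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard, SIAM J. Matrix Anal. Appl. 32 (2011).

[14] M. Hardt, R. Meka, P. Raghavendra and B. Weitz, Computational limits for matrix completion, COLT, 2014.

[15] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[16] D. Kressner, M. Steinlechner and B. Vandereycken, Preconditioned low-rank Riemannian optimization for linear systems with tensor product structure, SIAM J. Sci. Comput. 38 (2016).

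[17] C. Le Bris, T. Lelièvre and Y. Maday, Results and questions on a nonlinear approximation approach for solving high-dimensional partial differential equations, Constr. Approx. 30 (2009).

[18] A. Lubotzky and E. Zelmanov, Dimension expanders, J. Algebra 319 (2008).

[19] R. Peeters, Orthogonal representations over finite fields and the chromatic number of graphs, Combinatorica 16 (1996).

[20] V. I. Ovchinnikov, Coherent trace-class operators in Hilbert couples, Math. Notes 63 (1998).

[21] M. Porcelli, E. Riccietti and M. Sutti, RMAR1: A Riemannian multilevel adaptive regularization method with application to fixed-rank problems, arXiv:2611.39016.

[22] I. Razenshteyn, Z. Song and D. P. Woodruff, Weighted low rank approximations with provable guarantees, STOC, 2016.

[23] M. Sutti and B. Vandereycken, Riemannian multigrid line search for low-rank problems, SIAM J. Sci. Comput. 43 (2021).

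[24] L. Tunçel, S. A. Vavasis and J. Xu, Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices, arXiv:2209.05678. The reduction builds on [19].

[25] B. Vandereycken and S. Vandewalle, A Riemannian optimization approach for computing low-rank solutions of Lyapunov equations, SIAM J. Matrix Anal. Appl. 31 (2010).
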